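# A short proof of uniform weak consistency and its rate for frequency polygons under α-mixing samples

Claude

*Autonomous unpublished manuscript*

**Keywords:** frequency polygon; α-mixing; maximal inequality; weak consistency

**Mathematical Subject Classification:** 62G07; 62G20

This paper gives a short, self-contained proof of the theorems of Wang, Huang and Shen on the weak consistency of the frequency polygon and its rate. The sample is stationary and α-mixing with $\alpha(k)=O(k^{-\lambda})$, $\lambda\ge2$, and has uniformly bounded bivariate densities. The binwidth satisfies $b_n\to0$ and $nb_n/\log n\to\infty$. For a Lipschitz density, we obtain the rate $\max\{b_n,(\log n/(nb_n))^{1/2}\}$ uniformly on the real line whenever $b_n^{-1}(nb_n/\log n)^{-(\lambda-1)/2}$ is bounded. This condition is weaker than the original one, and no moment is required. All bins are treated at once, without a Bernstein-type inequality, a coupling, a union bound or a truncation of the tails.

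## 1. Introduction

The frequency polygon is the linear interpolant of a histogram at the centers of its bins. Its uniform error is therefore controlled by a bias term and by the largest fluctuation of the bin counts. For dependent observations, the difficulty lies in bounding that fluctuation.

We first recall some earlier work. Scott [11] developed the theory of the estimator for independent data, and Carbon et al. [3] treated strongly mixing data. Under strong mixing, Yang [14] proved uniform strong consistency of the histogram, and Younso [15] used the frequency polygon to estimate the mode. Recently, Wang, Huang and Shen [12] proved pointwise and uniform weak consistency under polynomial α-mixing. Their main result, Theorem 2.7 of [12], is a rate of uniform convergence.

The proofs of such rates known to us share one plan: a Bernstein-type bound is obtained for a single bin or grid point, and the resulting probabilities are added. In [12], this uses an exponential inequality of Wei et al. [13] and a variance estimate from [14], and a moment condition is needed to discard the distant bins. Hansen [6] follows a similar plan for kernel estimators. The recent maximal inequalities of Dedecker et al. [5] for geometric α-mixing also start from a scalar Bernstein inequality. The dependence condition in question is due to Rosenblatt [10].

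**Definition 1.1.** *For σ-algebras $\mathcal A$ and $\mathcal B$, put*
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|.$$
*A sequence $\{X_i,i\ge1\}$ is α-mixing if*
$$\alpha(k):=\sup_{l\ge1}\alpha\big(\sigma(X_i;i\le l),\sigma(X_i;i\ge l+k)\big)\to0\quad\text{as }k\to\infty.$$

Let the $X_i$ have a common density $f$, and fix a binwidth $b_n>0$. For $j\in\mathbb Z$, let $\upsilon_{n,j}$ count the indices $i\le n$ for which $X_i$ lies in $I_{n,j}=[(j-1)b_n,jb_n)$. The frequency polygon is
$$f_n(x)=\Big(\frac12+j-\frac{x}{b_n}\Big)\frac{\upsilon_{n,j}}{nb_n}+\Big(\frac12-j+\frac{x}{b_n}\Big)\frac{\upsilon_{n,j+1}}{nb_n}\tag{1.1}$$
for $x\in[(j-1/2)b_n,(j+1/2)b_n)$. The two weights are nonnegative and add up to one.

Our proof uses a fact that the union bound ignores: each observation falls in exactly one bin, so its vector of bin indicators has $\ell^1$ norm one. The basic covariance inequality for α-mixing extends to such vectors with no loss in the constant. We apply it to the increments of the logarithm of a sum of hyperbolic cosines, taken over all bins. This gives one finite-sample bound, and two choices of the block length in it yield all the theorems of [12].

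The ingredients have precedents. The scalar covariance inequality is classical (Ibragimov [7]). Its proof by integration of indicators, and the use of random signs to sum covariances over coordinates, are ideas found in Rio [9]. Telescoping the logarithm of a sum of exponentials is the standard analysis of exponential weights [4]. Online learning arguments were applied to dependent data, under other dependence conditions, by Agarwal and Duchi [2] and by Abélès et al. [1]; the latter is the closest in method. Subtracting the leading terms of the exponential to remove the dimension is a device of Minsker [8], and alternating blocks go back to Bernstein. Our contribution is their combination in Lemma 3.2 and the resulting proof, which relies on no result from these works.

Section 2 states the assumptions and results. Section 3 proves three lemmas, from which Section 4 deduces the theorems. For numerical illustrations of the estimator we refer to [12].

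Throughout, $n\ge2$, $\lceil x\rceil$ is the least integer not below $x$, and $C$ is a positive constant independent of $n$. We write $\|u\|_1=\sum_j|u_j|$ for a sequence $u=(u_j)_{j\in\mathbb Z}$, and $\|\cdot\|_\infty$ for the supremum norm of a sequence or of a function on $\mathbb R$. Finally,
$$N_n=\frac{nb_n}{\log n},\qquad R_n=\max\{b_n,N_n^{-1/2}\}.$$

## 2. Assumptions and main results

### 2.1. Assumptions

We use the first four assumptions of [12].

(A1) $b_n\to0$ and $N_n\to\infty$.

(A2) The sequence $\{X_i,i\ge1\}$ is stationary, $\alpha(k)=O(k^{-\lambda})$ for some $\lambda\ge2$, and $f$ is uniformly continuous on $\mathbb R$.

(A3) There is a constant $M$ such that each pair $(X_i,X_l)$, $i\ne l$, has a density $f_{il}$ with $|f_{il}(x,y)-f(x)f(y)|\le M$ for all $x,y$.

(A4) There is a constant $L$ such that $|f(x)-f(y)|\le L|x-y|$ for all $x,y$.

**Remark 2.1.** Put $\omega(\delta)=\sup_{|x-y|\le\delta}|f(x)-f(y)|$ and $K=\|f\|_\infty$. Under (A2), $K$ is finite: if $\delta>0$ and $\omega(\delta)\le1$, then $1\ge\int_x^{x+\delta}f\ge\delta(f(x)-1)$ for every $x$. The fifth assumption of [12], that $E|X_1|^{1/T}<\infty$ for some $T>0$, will not be needed.

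### 2.2. Main results

**Theorem 2.2.** *Assume (A1)–(A3) and $b_n^{-1}N_n^{-\lambda}\to0$. Then $E\|f_n-f\|_\infty\to0$. In particular,*
$$\sup_{x\in\mathbb R}|f_n(x)-f(x)|\to0\quad\text{in probability}.$$

**Theorem 2.3.** *Assume (A1)–(A4), and put $\gamma_n=b_n^{-1}N_n^{-(\lambda-1)/2}$.*

(1) *If $\gamma_n=O(1)$, then $E\|f_n-f\|_\infty=O(R_n)$. In particular,*
$$\sup_{x\in\mathbb R}|f_n(x)-f(x)|=O_P(R_n).$$

(2) *If $\gamma_n\to0$, then $P(\|f_n-f\|_\infty>C_0R_n)\to0$, where $C_0=2L+M+K+17$.*

For large $n$ we have $\gamma_n\le b_n^{-1}N_n^{-1/2}=(\log n/(nb_n^3))^{1/2}$. This gives the following consequence for the two usual binwidths.

**Corollary 2.4.** *Assume (A2)–(A4), and let $b_n=cn^{-1/5}$ or $b_n=c(n^{-1}\log n)^{1/3}$ with $c>0$. Then $E\|f_n-f\|_\infty=O(b_n)$.*

**Remark 2.5.** Theorem 2.7 of [12] gives the rate $R_n$ on compact sets if $b_n^{-1}\gamma_n\to0$, and on $\mathbb R$ if $n^Tb_n^{-1}\gamma_n\to0$. Either condition implies $\gamma_n\to0$. Hence Theorem 2.3 contains both statements, whether "$O(R_n)$ in probability" means $O_P(R_n)$ or a bound with a fixed constant as in (2). For $b_n=c(n^{-1}\log n)^{1/3}$, the conditions of [12] require $\lambda>3$ and $\lambda>3+3T$, respectively, while Corollary 2.4 allows every $\lambda\ge2$.

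**Remark 2.6.** The condition $b_n^{-1}N_n^{-\lambda}\to0$ is the one used in [12, Theorem 2.2] for pointwise consistency. The uniform statements in [12, Theorem 2.4] assume at least $b_n^{-2}N_n^{-\lambda}\to0$. Both of those theorems thus follow from Theorem 2.2 above.

## 3. Lemmas

All random vectors in this section are indexed by $j\in\mathbb Z$. We begin with the covariance inequality.

**Lemma 3.1.** *Let $\xi$ be an $\mathcal A$-measurable and $\eta$ a $\mathcal B$-measurable random vector, with $\|\xi\|_1\le1$ and $\|\eta\|_1\le1$. Then*
$$\sum_j\operatorname{Cov}(\xi_j,\eta_j)\le4\alpha(\mathcal A,\mathcal B).$$

*Proof.* Fix signs $\varepsilon_j=\pm1$, and put $F=\sum_j\varepsilon_j\xi_j$ and $G=\sum_j\varepsilon_j\eta_j$. Since $|F|\le1$, we have $F+1=\int_{-1}^1\mathbf 1\{F>s\}\,ds$, and likewise for $G$. Hence
$$\sum_{j,l}\varepsilon_j\varepsilon_l\operatorname{Cov}(\xi_j,\eta_l)=\operatorname{Cov}(F,G)=\int_{-1}^1\!\int_{-1}^1\operatorname{Cov}(\mathbf 1\{F>s\},\mathbf 1\{G>t\})\,ds\,dt\le4\alpha(\mathcal A,\mathcal B).$$
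The double series converges absolutely. Averaging over independent uniform signs removes its terms with $j\ne l$. □

The next lemma is the main step. Its bound does not involve the number of coordinates.

**Lemma 3.2.** *Let $V_1,\dots,V_m$ be random vectors such that, for all $r$ and $j$,*
$$\|V_r\|_1\le1,\qquad EV_{rj}=0,\qquad EV_{rj}^2\le v,\qquad \alpha\big(\sigma(V_1,\dots,V_{r-1}),\sigma(V_r)\big)\le a.$$
*Then there is a random variable $\zeta\ge0$ with $E\zeta\le1+8ma$ such that*
$$\|V_1+\dots+V_m\|_\infty\le\log(2m)+mv+\zeta.$$

*Proof.* Let $h(x)=\cosh x-1\ge0$. From $e^{\pm y}\le1\pm y+y^2$ for $|y|\le1$, and from $|\sinh x|=\cosh x-e^{-|x|}$, we get
$$h(x+y)\le h(x)+y\sinh x+y^2h(x)+y^2\qquad(|y|\le1),\tag{3.1}$$
$$|\sinh x|\le h(x)+|x|.\tag{3.2}$$
For $0\le r\le m$, define
$$S_r=V_1+\dots+V_r,\qquad c_r=\frac1{m(1+v)^r},\qquad W_r=1+c_r\sum_jh(S_{rj}).$$
Then $W_0=1$ and $W_r\ge1$. Each $W_r$ is bounded, because $\|S_r\|_1\le m$.

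Fix $r\ge1$, write $s=S_{r-1}$, and put
$$\xi_j=\frac{c_r\sinh s_j}{W_{r-1}},\qquad \xi'_j=\frac{c_rh(s_j)}{W_{r-1}}\ge0.$$
These vectors are functions of $V_1,\dots,V_{r-1}$. Both have $\ell^1$ norm at most one, by (3.2), $c_r\le c_{r-1}$ and $c_r\|s\|_1\le1$. Using $\log t\le t-1$, then $c_{r-1}=(1+v)c_r$, and then (3.1), we obtain
$$\begin{aligned}
\log\frac{W_r}{W_{r-1}}&\le\frac{c_r}{W_{r-1}}\sum_j\big[h(s_j+V_{rj})-(1+v)h(s_j)\big]\\
&\le\sum_j\xi_jV_{rj}+\sum_j\xi'_j(V_{rj}^2-v)+\frac1m.
\end{aligned}$$
The last term comes from $\sum_jV_{rj}^2\le1$ and $c_r/W_{r-1}\le1/m$. Since $EV_{rj}=0$ and $EV_{rj}^2\le v$, Lemma 3.1 gives
$$E\log\frac{W_r}{W_{r-1}}\le\sum_j\operatorname{Cov}(\xi_j,V_{rj})+\sum_j\operatorname{Cov}(\xi'_j,V_{rj}^2)+\frac1m\le8a+\frac1m.$$
Summing over $r$ shows that $\zeta:=\log W_m\ge0$ satisfies $E\zeta\le1+8ma$. Finally, as $c_m\le1$, we have for every $j$
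$$W_m\ge c_m\cosh S_{mj}\ge\frac{e^{|S_{mj}|-mv}}{2m}.$$
Taking logarithms finishes the proof. □

Applied to blocks of bin indicators, this yields a finite-sample bound for the estimator.

**Lemma 3.3.** *Assume (A2) and (A3). For each integer $k$ with $1\le k\le n$, there is a random variable $\zeta_{n,k}\ge0$ such that*
$$\|f_n-f\|_\infty\le\omega(2b_n)+Mb_n+\frac Kk+\frac{8k}{N_n}+\zeta_{n,k},\tag{3.3}$$
$$E\zeta_{n,k}\le\frac{4k}{N_n\log n}+\frac{32\,\alpha(k)}{b_n}.\tag{3.4}$$

*Proof.* Write $b=b_n$ and $Z_{ij}=\mathbf 1\{X_i\in I_{n,j}\}-P(X_i\in I_{n,j})$, so that $\|Z_i\|_1\le2$. By (1.1), $f_n(x)$ is a convex combination of two histogram heights, and their bins lie within distance $2b$ of $x$. Thus $|Ef_n(x)-f(x)|\le\omega(2b)$, and
$$\|f_n-f\|_\infty\le\omega(2b)+\frac1{nb}\Big\|\sum_{i=1}^nZ_i\Big\|_\infty.\tag{3.5}$$

Let $m=\lceil n/(2k)\rceil$. Since $k\le n$, we have $m\le n/k$. For $1\le r\le2m$, put
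$$V_r=\frac1{2k}\sum_{(r-1)k<i\le\min\{rk,\,n\}}Z_i,$$
where an empty sum is zero. These vectors are centered, and $\|V_r\|_1\le1$. We have $EZ_{ij}^2\le Kb$, and integrating (A3) over $I_{n,j}\times I_{n,j}$ gives $EZ_{ij}Z_{lj}\le Mb^2$ for $i\ne l$. Therefore
$$EV_{rj}^2\le\frac{kKb+k^2Mb^2}{4k^2}=\frac b4\Big(\frac Kk+Mb\Big)=:v.$$

Nonempty blocks of the same parity are more than $k$ apart. So Lemma 3.2 applies with $a=\alpha(k)$ to $V_1,V_3,\dots,V_{2m-1}$ and to $V_2,V_4,\dots,V_{2m}$. Denoting the two remainders by $\zeta'$ and $\zeta''$, we get
$$\frac1{nb}\Big\|\sum_{i=1}^nZ_i\Big\|_\infty\le\frac{4k}{nb}\big(\log(2m)+mv\big)+\zeta_{n,k},\qquad\zeta_{n,k}:=\frac{2k}{nb}(\zeta'+\zeta''),$$
with $E\zeta_{n,k}\le4k(1+8m\alpha(k))/(nb)$. Now (3.3) and (3.4) follow from (3.5), $km\le n$ and $\log(2m)\le2\log n$. □

## 4. Proofs of main results

By (A1), $N_n\to\infty$ and $N_n/n\to0$. Hence both block lengths chosen below lie between $1$ and $n$ when $n$ is large.

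### 4.1. Proof of Theorem 2.2

Fix $\varepsilon>0$ and take $k=\lceil\varepsilon N_n\rceil$ in Lemma 3.3. Then $\omega(2b_n)\to0$, $k\to\infty$, $k/N_n\to\varepsilon$, and
$$\alpha(k)/b_n\le C\varepsilon^{-\lambda}b_n^{-1}N_n^{-\lambda}\to0.$$
Hence $\limsup_nE\|f_n-f\|_\infty\le8\varepsilon$. Since $\varepsilon$ is arbitrary, the expectation tends to zero. Convergence in probability follows by Markov's inequality. □

### 4.2. Proof of Theorem 2.3

Take $k=\lceil N_n^{1/2}\rceil$, so that $N_n^{1/2}\le k\le2N_n^{1/2}$ for large $n$. By (A4), $\omega(2b_n)\le2Lb_n$, and by (A2), $\alpha(k)/b_n\le C\gamma_nN_n^{-1/2}$. Lemma 3.3 therefore gives
$$\|f_n-f\|_\infty\le(2L+M+K+16)R_n+\zeta_{n,k},\qquad E\zeta_{n,k}\le\Big(\frac8{\log n}+C\gamma_n\Big)R_n.$$
If $\gamma_n=O(1)$, taking expectations proves (1). If $\gamma_n\to0$, Markov's inequality yields
$$P(\|f_n-f\|_\infty>C_0R_n)\le P(\zeta_{n,k}>R_n)\le\frac8{\log n}+C\gamma_n\to0,$$
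which proves (2). □
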